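# A distribution-free sample size formula for observational studies with many covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sample size formula for observational studies that holds in finite samples, for every covariate distribution and every propensity score. Beyond the inputs for a randomized trial, it needs only the Bhattacharyya overlap coefficient $\phi$ and the number of covariates $p$. The analysis uses nonnegative weights that balance the covariates exactly. It allows heterogeneous effects, and requires only one of the two outcome means to be linear. The formula rests on a new inequality: compared with the true overlap weights, exact balance with nonnegative weights loses at most one unit of information per balanced function, in expectation and with an exponential tail. For small effects, no conditionally valid test can improve the effect-size term of the formula, or improve the covariate term by more than a factor of two. The inequality extends to other target populations and to multiple treatments.

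## 1 Introduction

The size of a randomized trial follows from four numbers: the level $\alpha$, the power $\beta$, the standardized effect $\tilde\tau$ and the treatment proportion $r$. An observational study needs more units, because adjustment for confounding uses up information. The investigator must decide how many more before seeing any covariates.

Shook-Sa and Hudgens (2022) expressed the inflation through the distribution of the inverse probability weights. Liu, Yang and Li (2025) asked which summary inputs are sufficient, and proposed the Bhattacharyya coefficient $\phi$ together with a confounding coefficient. Their approach has since been applied to survival outcomes (Yang, Liu and Li, 2026) and hybrid trials (Zhu, Yang and Wang, 2026). These calculations are approximations. They use a working distribution for the propensity score and an asymptotic variance. In Liu, Yang and Li (2025), the working distribution is justified by letting $p$ grow, but the variance treats the propensity score as known, so $p$ has no cost.

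To account for $p$, we study weights that balance the covariates exactly (Hainmueller, 2012; Zubizarreta, 2015; Li, Morgan and Zaslavsky, 2018). Linear regression does this with weights that may be negative (Chattopadhyay and Zubizarreta, 2023), and can then reverse the sign of a heterogeneous effect. Nonnegative weights avoid this problem, but they may fail to exist or may concentrate on a few units.

Their existence has been studied for fair coin assignments (Cover, 1965), for Gaussian covariates (Candès and Sur, 2020), and for a fixed target mean (Zhao and Percival, 2017; Hayakawa, Lyons and Oberhauser, 2023). Existence alone gives no bound on the variance. Efficiency theory for balancing weights imposes regularity conditions or permits negative weights (Wang and Zubizarreta, 2020; Hirshberg and Wager, 2021). General complexity bounds apply to any design, but their logarithmic factors and large constants make them unsuitable for planning a study.

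In this paper we prove that

$$
N\ \ge\ \Big(1+\frac{\tilde\tau^2}{2}\Big)\,\frac{(z_{1-\alpha}+z_\beta)^2/\tilde\tau^2+p+1}{r(1-r)\,\phi^2}
\tag{1}
$$

units guarantee power $\beta$. The result needs no propensity score model, no positivity assumption and no moment condition on the covariates. In exchange, it restricts the outcome means. We also prove that, for small effects, the same expression with $p/2$ in place of $p$ is necessary. The exact coefficient of $p$, between $1/2$ and $1$, is left open.

## 2 Variance and power based on balancing weights

We observe independent copies $(X_i,Z_i,Y_i)$, $i=1,\dots,N$, of covariates $X\in\mathbb R^p$, a binary treatment $Z$ and the outcome $Y=Y(Z)$. Treatment is unconfounded. Write $e(x)=\Pr(Z=1\mid X=x)$, $r=\mathbb E\,e(X)\in(0,1)$ and $\mu_z(x)=\mathbb E\{Y(z)\mid X=x\}$. As in the two-sample $z$-test, we suppose that

$$
Y=\mu_Z(X)+\epsilon,\qquad \epsilon\sim\mathsf N(0,\sigma^2)\ \text{independently of }(X,Z),
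$$

with $\sigma$ known. Remark 2 removes normality. For $\tau>0$, put $\tilde\tau=\tau/\sigma$ and consider

$$
\begin{aligned}
H_0&:\ \mu_1\le f\le\mu_0\ \text{ for some affine } f,\\
H_1&:\ \mu_0\le f\le\mu_1-\tau\ \text{ for some affine } f.
\end{aligned}
$$

Suppose that either $\mu_0$ or $\mu_1$ is affine; we need not know which. Then $H_0$ says that the conditional effect $\mu_1-\mu_0$ is nowhere positive, and $H_1$ says that it is everywhere at least $\tau$. The effect is otherwise arbitrary.

Let $\tilde X_i=(1,X_i')'$. We call $w_1,\dots,w_N\ge0$ *balancing weights* if

$$
\sum_{Z_i=1}w_i\tilde X_i=\sum_{Z_i=0}w_i\tilde X_i .
$$

Both arms then have the same total weight $W$. If $W>0$, the Hájek estimator $\hat\tau_w=W^{-1}\sum_i(2Z_i-1)w_iY_i$ has conditional variance $\sigma^2\sum_iw_i^2/W^2$. Define the *information* of the sample as

$$
\mathcal I=\max\frac{W^2}{\sum_iw_i^2},
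\tag{2}
$$

where the maximum is over nonzero balancing weights, and $\mathcal I=0$ if there are none. Thus $1/\mathcal I=1/n_1+1/n_0$, where $n_z$ is the effective sample size of arm $z$ under the best weights.

The *balancing test* uses these weights and rejects when $\hat\tau_w>z_{1-\alpha}\sigma\mathcal I^{-1/2}$. If $\mathcal I=0$, it rejects with probability $\alpha$. A test is *conditionally valid* if it has level $\alpha$ under $H_0$ given all the $(X_i,Z_i)$.

**Proposition 1.**

*(i) The information satisfies*

$$
\mathcal I=\min_{f\ \mathrm{affine}}\Big[\sum_{Z_i=1}\{1-f(X_i)\}_+^2+\sum_{Z_i=0}\{f(X_i)\}_+^2\Big].
\tag{3}
$$

*(ii) The balancing test is conditionally valid. Under $H_1$, its conditional power is at least $\Phi(\tilde\tau\mathcal I^{1/2}-z_{1-\alpha})$.*

*(iii) No conditionally valid test has greater conditional power than this at the alternative $\mu_0\equiv0$, $\mu_1\equiv\tau$.*

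The proof is in Appendix A.1. It uses two known ideas: the duality between balancing and support vector machines (Tarr and Imai, 2021), and the reduction of a convex testing problem to its closest pair of means (see Armstrong and Kolesár, 2018). Part (i) shows that the weights come from a convex quadratic program. Parts (ii) and (iii) reduce the power calculation to the distribution of $\mathcal I$.

## 3 Sample size and power calculation

### 3.1 Distribution of the information

Write $e_i=e(X_i)$. The true overlap weights $|Z_i-e_i|$ give information close to $\sum_ie_i(1-e_i)$, but they are unknown and balance only in expectation. Our main result bounds the loss from requiring exact balance.

**Theorem 1.** *Fix any $X_1,\dots,X_N\in\mathbb R^p$, and let the $Z_i$ be independent Bernoulli variables with any means $e_i\in[0,1]$. Then*

$$
\mathbb E\,\mathcal I\ \ge\ \sum_{i=1}^Ne_i(1-e_i)-(p+1).
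\tag{4}
$$

*Moreover, for $0<t\le1/2$,*

$$
\mathbb E\exp(-t\mathcal I)\ \le\ \exp\{t(p+1)\}\prod_{i=1}^N\Big\{1-\frac{t}{1+t}\,e_i(1-e_i)\Big\}.
\tag{5}
$$

The proof is in Appendices A.2 and A.3. If negative weights were allowed, (4) would follow from the trace of a projection matrix. With nonnegative weights, the set of units in use depends on the assignments, so no fixed projection is available.

We instead write the loss in (3) in terms of hinge losses with uniformly distributed thresholds. At the solution of the resulting random program, at most $p+1$ units lie exactly at their thresholds. The law of the solution factorizes over units, so it can be compared term by term with its law in a study from which units are randomly missing. Only the units at their thresholds incur a loss in this comparison.

### 3.2 Analytical formula for sample size calculation

By Bayes' rule, the overlap coefficient of Liu, Yang and Li (2025, Appendix B.3) is

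$$
\phi=\frac{\mathbb E\big([e(X)\{1-e(X)\}]^{1/2}\big)}{\{r(1-r)\}^{1/2}}.
$$

Jensen's inequality gives

$$
\mathbb E[e(X)\{1-e(X)\}]\ \ge\ \omega,\qquad\text{where }\omega=r(1-r)\phi^2 .
\tag{6}
$$

Let $\mathcal I_0=(z_{1-\alpha}+z_\beta)^2/\tilde\tau^2$ be the information that a $z$-test requires.

**Theorem 2.** *Let $0<\alpha\le0.05$, $1/2\le\beta<1$, $0<\tilde\tau\le1$ and $\phi>0$. If $N$ satisfies (1), then the balancing test has level $\alpha$ and has power at least $\beta$ throughout $H_1$. This holds for every distribution of $(X,Z)$ with $p$ covariates, treatment proportion $r$ and overlap coefficient at least $\phi$.*

The proof is in Appendix A.4. Table 1 shows that the guarantee holds at ordinary study sizes.

**Table 1.** Sample sizes from (1) for $\alpha=0.025$, $\beta=0.8$, $\tilde\tau=0.2$ and $r=0.5$. The two-sample $z$-test formula gives 785.

| $\phi$ | $p=10$ | $p=50$ | $p=200$ |
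|---|---|---|---|
| 1.0 | 846 | 1009 | 1621 |
| 0.9 | 1044 | 1246 | 2001 |
| 0.8 | 1322 | 1577 | 2533 |

**Remark 1.** The effect is standardized by the residual standard deviation. Since $\sigma^2=(1-R^2)S^2$, using the marginal standard deviation $S$ of the potential outcomes is conservative. No confounding coefficient enters (1), because exact balance removes the affine part of the outcome.

**Remark 2.** Suppose that the errors are only sub-Gaussian given $(X,Z)$, with variance proxy $\sigma^2$. This covers binary outcomes, with $\sigma=1/2$. Theorem 2 remains true if $z_{1-\alpha}$ and $z_\beta$ are replaced, in the test and in (1), by $\{2\log(1/\alpha)\}^{1/2}$ and $[2\log\{1/(1-\beta)\}]^{1/2}$. See Appendix A.4.

**Remark 3.** The covariates may be any dictionary of splines or interactions, and linearity need only be approximate. Suppose that $Y(z)=g(X)+z\tau+\epsilon$, where $g$ is uniformly within $\Delta$ of an affine function. Subtract $2\Delta$ from each treated outcome. A nonpositive effect then satisfies $H_0$, and an effect $\tau>4\Delta$ satisfies $H_1$ with $\tau-4\Delta$ in place of $\tau$. So Theorem 2 applies with $\tilde\tau=(\tau-4\Delta)/\sigma$.

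### 3.3 Minimal sample size

Let $N^*$ be the smallest sample size at which some conditionally valid test has power at least $\beta$ throughout $H_1$, for every distribution of $(X,Z)$ with the given $(r,\phi,p)$.

**Theorem 3.** *Fix $r\in(0,1)$, $\phi\in(0,1]$, and $\alpha,\beta$ as in Theorem 2. As $\tilde\tau\to0$, uniformly in $p\ge1$,*

$$
\{1-o(1)\}\,\frac{\mathcal I_0+p/2}{r(1-r)\phi^2}\ \le\ N^*\ \le\ \{1+o(1)\}\,\frac{\mathcal I_0+p}{r(1-r)\phi^2}.
$$

*The lower bound holds even if the propensity score is known and logistic.*

The proof is in Appendix A.5. Thus $(r,\phi,p)$ determine the worst-case sample size within a factor of two, whatever the relation between $p$ and $\tilde\tau$. Formula (1) is asymptotically exact when $p\tilde\tau^2\to0$. When $p\tilde\tau^2\to\infty$, any formula of order $\tilde\tau^{-2}$ that omits $p$ falls short of $N^*$ by an unbounded factor.

## 4 Weighted average treatment effect estimands

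The same inequality covers other target populations and any number $K\ge2$ of arms. Fix the covariates, and let the $Z_i\in\{0,\dots,K-1\}$ be independent with $\Pr(Z_i=k)=e_{ik}>0$. Nonnegative weights are balancing if $\sum_{Z_i=k}w_i\tilde X_i$ is the same for all $k$, and $\mathcal I$ is again defined by (2).

A tilting function with values $h_i>0$ has true weights $w_i^*=h_i/e_{iZ_i}$ (Li and Li, 2019). Put

$$
H_i=\Big(\sum_k e_{ik}^{-1}\Big)^{-1},\qquad M_i=h_i/H_i,\qquad d=(K-1)(p+1).
$$

**Theorem 4.** *We have $\mathbb E\,\mathcal I\ge\sum_iH_i-d$. Moreover, for every tilting function there are balancing weights with $0\le w_i\le M_i$ and*

$$
\mathbb E\sum_{i=1}^N\Big(\frac{w_i-w_i^*}{M_i}\Big)^2\ \le\ d .
\tag{7}
$$

The proof is in Appendix A.3. For $K=2$, the choices $h_i=1$, $e_i$ and $e_i(1-e_i)$ give the ATE, ATT and ATO weights. The right side of (7) does not grow with $N$. Hence, for bounded $M_i$, exact balance requires a change of root mean square order $(d/N)^{1/2}$ in the true weights, for every design.

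The weights in (7) depend on the true propensity scores, so (7) is an existence statement. It nevertheless controls the overlap weights $|Z_i-\hat e_i|$ used in practice. For $K=2$, let $\hat e$ minimize $\sum_i\{u_i\log u_i+(1-u_i)\log(1-u_i)\}$ over

$$
\mathcal U=\Big\{u\in[0,1]^N:\ \sum_i(Z_i-u_i)\tilde X_i=0\Big\}.
$$

These are the fitted values of logistic regression whenever its maximum likelihood estimate exists.

**Corollary 1.** *Suppose that $\operatorname{logit}e_i$ is affine in $X_i$, and that $\delta\le e_i\le1-\delta$ for some $\delta>0$. Then, for every design,*

$$
2\,\mathbb E\sum_i(\hat e_i-e_i)^2\ \le\ \mathbb E\sum_i\mathrm{KL}(\hat e_i\,\|\,e_i)\ \le\ \frac{p+1}{\delta(1-\delta)},
$$

*where $\mathrm{KL}$ is the Kullback–Leibler divergence between Bernoulli distributions.*

The middle sum is the log-likelihood ratio when the estimate exists. Chardon, Pathak and Zhivotovskiy (2026) bound that ratio for arbitrary designs with a logarithmic factor, which they remove for Gaussian designs. Under strict overlap, Corollary 1 removes it in expectation for all designs.

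## 5 Discussion

The overlap coefficient was introduced to select a working distribution for the propensity score. Theorems 2 and 3 show that it governs the worst-case sample size without one. Each unit supplies at least $r(1-r)\phi^2$ units of information on average, and each balanced function removes at most one.

There are three limitations. First, the test relies on the outcome restriction in $H_0$, or on its relaxation in Remark 3. It therefore complements methods that rely on a propensity score model. Second, the population represented by the weights depends on the data. With heterogeneous effects, our guarantee concerns effects of one sign, and is not a guarantee for the ATE. Third, the lower bound applies to conditionally valid tests. Tests that are valid only on average over the assignments may need fewer units.

We conjecture that (4) holds with $(p+1)/2$ in place of $p+1$, and that the lower bound in Theorem 3 is exact. Our argument does not prove either statement.

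# Appendix

## A Proofs of Propositions and Theorems

### A.1 Proof of Proposition 1

(i) Let $L(f)$ be the objective in (3), and write $f_i=f(X_i)$. Its infimum is the squared distance from $(Z_1,\dots,Z_N)$ to a polyhedral cone, so it is attained. For any balancing weights and any affine $f$, balance and the Cauchy–Schwarz inequality give

$$
W=\sum_{Z_i=1}w_i(1-f_i)+\sum_{Z_i=0}w_if_i\ \le\ \|w\|\,L(f)^{1/2}.
$$

Hence $\mathcal I\le\min L$. At a minimizer $f$, put $w_i=(1-f_i)_+$ for treated units and $w_i=(f_i)_+$ for controls. The first-order conditions say that these weights are balancing. The equality in the display then reads $W=\|w\|^2=L(f)$, which proves (3).

(ii) Suppose that $\mathcal I>0$. By nonnegativity and balance, the conditional mean of $\hat\tau_w$ is at most $0$ under $H_0$ and at least $\tau$ under $H_1$. Its conditional distribution is normal with variance $\sigma^2/\mathcal I$. The case $\mathcal I=0$ holds by definition of the test.

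(iii) Fix the $(X_i,Z_i)$ and a minimizer $f$. The functions $\mu_1=\tau\min(f,1)$ and $\mu_0=\tau\max(f,0)$ satisfy $H_0$. Their vector of outcome means is at squared distance $\tau^2L(f)=\tau^2\mathcal I$ from $(\tau Z_i)_i$. The Neyman–Pearson lemma gives the claim. ∎

### A.2 The main inequality

**Lemma 1.** *Let $Z_i\in\{0,\dots,K-1\}$ be independent with probabilities $e_{ik}$. Let $H_i=(\sum_ke_{ik}^{-1})^{-1}$, with $H_i=0$ if some $e_{ik}=0$. Fix $v_{ik}\in\mathbb R^d$ and $y_{ik}\in\mathbb R$ such that $\sum_kv_{ik}=0$ and $\sum_ky_{ik}=1$ for each $i$. Define*

$$
J=\max\Big\{\sum_i(2y_{iZ_i}w_i-w_i^2):\ w\in[0,1]^N,\ \sum_iw_iv_{iZ_i}=0\Big\}.
$$

*Let $t>0$ and $s=\sinh(t)/t$. If $c\in[0,1)$ satisfies $s^K\exp(-t)\le1-c$, then*

$$
\mathbb E\exp(-tJ)\le\exp(td)\prod_i(1-cH_i).
\tag{8}
$$

*Consequently, $\mathbb EJ\ge\sum_iH_i-d$.*

Step 3 of the proof decomposes the law of a solution according to its interpolated observations. This device is familiar from regression quantiles (Koenker and Bassett, 1978) and from random convex programs (Gärtner and Welzl, 2001; Campi and Garatti, 2008).

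*Proof.* Both sides of (8) are continuous in the probabilities, so assume that all $e_{ik}>0$.

**Step 1: comparison weights.** Put

$$
q_{ik}=e_{ik}-cH_i>0,\qquad q_{i*}=(K-1)cH_i .
$$

Then $q_{i*}+\sum_kq_{ik}=1-cH_i$. Since $\sum_kH_i/e_{ik}=1$,

$$
\prod_k\frac{q_{ik}}{e_{ik}}=\prod_k\Big(1-\frac{cH_i}{e_{ik}}\Big)\ge1-c\ge s^K\exp(-t).
$$

The nonnegative numbers $t^{-1}\log(se_{ik}/q_{ik})$ therefore sum over $k$ to at most one. By increasing them, we obtain $m_{ik}\in[0,1]$ such that

$$
\sum_km_{ik}=1,\qquad s\,e_{ik}\exp(-tm_{ik})\le q_{ik}.
\tag{9}
$$

For $b\in\mathbb R^d$, define

$$
u_{ik}(b)=2y_{ik}-m_{ik}+v_{ik}'b,
$$

and let $\bar u_{ik}(b)$ be its truncation to $[0,1]$. We have $\sum_ku_{ik}(b)=1$. Either some $u_{ik}(b)\ge1$, or truncation decreases none of these numbers. In both cases,

$$
\sum_k\bar u_{ik}(b)\ge1 .
\tag{10}
$$

**Step 2: a random program.** Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$, and independent of $Z=(Z_1,\dots,Z_N)$. Abbreviate $u_i=u_{iZ_i}$, and likewise $v_i$, $y_i$ and $m_i$. For $\varepsilon>0$, let $b$ be the unique minimizer of

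$$
\frac\varepsilon2\|b\|^2+\sum_i\{u_i(b)-\xi_i\}_+ .
\tag{11}
$$

It is characterized by the existence of $w\in[0,1]^N$ such that

$$
\varepsilon b+\sum_iw_iv_i=0,\qquad w_i=1\ \text{ if }\xi_i<u_i(b),\qquad w_i=0\ \text{ if }\xi_i>u_i(b).
\tag{12}
$$

Call unit $i$ *tight* if $\xi_i=u_i(b)$. Almost surely, the vectors $v_i$ of the tight units are linearly independent. Indeed, a dependent set of units can be tight only if its thresholds lie in a proper affine subspace, and there are finitely many such sets and assignments. Thus $w$ is almost surely unique.

Let $\bar w_i=\mathbb E(w_i\mid Z)$. Taking conditional expectations in $w_i(\xi_i-\bar w_i)\ge-(\bar w_i-\xi_i)_+$ gives

$$
2\,\mathbb E(w_i\xi_i\mid Z)\ge\bar w_i^2 .
$$

Also, (12) gives $\sum_i2y_iw_i=\sum_iw_i\{u_i(b)+m_i\}+\varepsilon\|b\|^2$. Therefore

$$
J_\varepsilon:=\sum_i(2y_i\bar w_i-\bar w_i^2)\ \ge\ \mathbb E(T\mid Z),\qquad\text{where } T=\sum_iw_i\{u_i(b)+m_i-2\xi_i\}.
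$$

Comparing (11) with its value at zero shows that $\varepsilon\|b\|^2\le C$, for a constant $C$ that does not depend on $\varepsilon$, $Z$ or $\xi$. By (12), $\|\sum_i\bar w_iv_i\|\le(C\varepsilon)^{1/2}$. Every limit point of $\bar w$ as $\varepsilon\to0$ is thus feasible for $J$, and so $J\ge\limsup_{\varepsilon\to0}J_\varepsilon$. By Fatou's lemma and Jensen's inequality, it suffices to prove for each $\varepsilon$ that

$$
\mathbb E\exp(-tT)\le\exp(td)\prod_i(1-cH_i).
\tag{13}
$$

**Step 3: the law of the solution.** Allow an additional label $Z_i=*$, meaning that unit $i$ is omitted from (11).

A *pattern* $P$ consists of disjoint sets $A,B\subset\{1,\dots,N\}$ and arms $k_i$ for $i\in A\cup B$, such that the vectors $v_{ik_i}$, $i\in B$, are linearly independent. In particular, $|B|\le d$. Given $P$ and $\xi_B=(\xi_i)_{i\in B}$, the linear system

$$
\varepsilon b+\sum_{i\in A}v_{ik_i}+\sum_{i\in B}w_iv_{ik_i}=0,\qquad u_{ik_i}(b)=\xi_i\quad(i\in B)
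$$

has a unique solution $(b,w_B)$, because the Gram matrix of those vectors is invertible. This solution depends only on $P$ and $\xi_B$. In what follows, $u_{ik}$ and $\bar u_{ik}$ are evaluated at this $b$.

Let $D_P$ be the set of $\xi_B\in[0,1]^B$ for which $w_B\in[0,1]^B$. Let $E_P$ be the event that

- $\xi_B\in D_P$, and $Z_i=k_i$ for $i\in B$;
- $Z_i=k_i$ and $\xi_i<u_{ik_i}$ for $i\in A$;
- $Z_i=*$ or $\xi_i>u_{iZ_i}$ for every other $i$.

On $E_P$, conditions (12) hold, so $b$ is the minimizer of (11). The set $B$ then consists of the tight units, and $A$ of the units with $\xi_i<u_i(b)$. Hence the events $E_P$ are disjoint. By the independence of the tight vectors, their union has probability one.

Given $\xi_B$, the conditions on different units are independent. Give unit $i$ label probabilities proportional to $q_{i*},q_{i0},\dots,q_{i,K-1}$, and multiply the identity $\sum_P\Pr(E_P)=1$ by the normalizing constants. This yields

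$$
\sum_P\int_{D_P}\prod_{i\in B}q_{ik_i}\prod_{i\in A}q_{ik_i}\bar u_{ik_i}\prod_{i\notin A\cup B}\Big\{q_{i*}+\sum_kq_{ik}(1-\bar u_{ik})\Big\}\,d\xi_B=\prod_i(1-cH_i).
\tag{14}
$$

When $B$ is empty, the integral means evaluation of the integrand.

**Step 4: comparison of the factors.** Return to the original probabilities, under which no unit is omitted. The same decomposition writes $\mathbb E\exp(-tT)$ as a sum over the same patterns of integrals over the same sets $D_P$. Each integrand is a product of one factor per unit. We compare these factors with those in (14), writing $k=k_i$ for $i\in A\cup B$.

For $i\in B$, we have $u_{ik}=\xi_i$, and $w_i$, $\xi_i$ and $m_{ik}$ lie in $[0,1]$. By (9) and $s\ge1$, the factor is

$$
e_{ik}\exp\{tw_i(\xi_i-m_{ik})\}\le e_{ik}\exp\{t(1-m_{ik})\}\le\exp(t)\,q_{ik}.
$$

For $i\in A$, the factor is zero if $u_{ik}\le0$. Otherwise $u_{ik}\ge\bar u_{ik}$, and the factor is

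$$
e_{ik}\int_0^{\bar u_{ik}}\exp\{t(2\xi-u_{ik}-m_{ik})\}\,d\xi
\ \le\ e_{ik}\exp(-tm_{ik})\,\frac{\sinh(t\bar u_{ik})}{t}
\ \le\ q_{ik}\bar u_{ik}.
$$

The last inequality uses (9) and the convexity of $\sinh$ on $[0,t]$.

For any other unit, $w_i=0$. By (10), the factor is

$$
\sum_ke_{ik}(1-\bar u_{ik})
=\sum_kq_{ik}(1-\bar u_{ik})+cH_i\Big(K-\sum_k\bar u_{ik}\Big)
\le q_{i*}+\sum_kq_{ik}(1-\bar u_{ik}).
$$

Since $|B|\le d$, each integrand is at most $\exp(td)$ times the corresponding integrand in (14). This proves (13), and hence (8).

Finally, for small $t$ take $c=1-s^K\exp(-t)=t+O(t^2)$. Jensen's inequality and (8) give $\mathbb EJ\ge(c/t)\sum_iH_i-d$. Let $t\to0$. ∎

### A.3 Proofs of Theorems 1 and 4 and Corollary 1

We use the tensor construction of Sarkaria (1992). Let $a_1,\dots,a_{K-1}$ be the standard basis of $\mathbb R^{K-1}$, and let $a_0=-\sum_{k\ge1}a_k$. The vectors $v_{ik}=a_k\otimes\tilde X_i$ have dimension $d=(K-1)(p+1)$ and sum to zero over $k$. The constraint $\sum_iw_iv_{iZ_i}=0$ is exactly the balance condition.

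Take $y_{ik}=1/K$. For nonzero balancing weights, the objective defining $J$ satisfies

$$
2W-\|w\|^2\le W^2/\|w\|^2\le\mathcal I .
$$

So $J\le\mathcal I$, and Lemma 1 gives (4) and the first claim of Theorem 4.

For $K=2$, we have $H_i=e_i(1-e_i)$. If $t\le1/2$, then $\log(1+t)\le t-t^2/2+t^3/3\le t-t^2/3$. Since $s\le\exp(t^2/6)$, it follows that $s^2\exp(-t)\le1/(1+t)$. Thus $c=t/(1+t)$ is allowed in (8), which proves (5).

For (7), apply Lemma 1 with the vectors $M_iv_{ik}$ and with $y_{ik}=H_i/e_{ik}$. Let $w$ attain $J$. Then

$$
J=\sum_iy_{iZ_i}^2-\sum_i(w_i-y_{iZ_i})^2,\qquad \mathbb E\,y_{iZ_i}^2=H_i .
$$

Hence $\mathbb E\sum_i(w_i-y_{iZ_i})^2\le d$. The weights $M_iw_i$ are balancing, and $M_iy_{iZ_i}=w_i^*$. This proves (7).

For Corollary 1, apply (7) with $K=2$ and $M_i=1$. The vector with entries $u_i=Z_i-(2Z_i-1)w_i$ lies in $\mathcal U$, and $\mathbb E\|u-e\|^2\le p+1$. Because $\operatorname{logit}e_i$ is affine, $\sum_iu_i\operatorname{logit}e_i$ is constant on $\mathcal U$. So $\hat e$ also minimizes $\sum_i\mathrm{KL}(u_i\|e_i)$ over $\mathcal U$. Both claims now follow from the Pinsker and chi-squared bounds

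$$
2(u_i-e_i)^2\le\mathrm{KL}(u_i\|e_i)\le\frac{(u_i-e_i)^2}{e_i(1-e_i)}.\qquad∎
$$

### A.4 Proof of Theorem 2

Put $z=z_{1-\alpha}$, $\nu_0=z+z_\beta$ and $t=\tilde\tau^2/2$. Average (5) over the independent covariates, and use (6) and (1):

$$
\mathbb E\exp(-\tilde\tau^2\mathcal I/2)\le\exp\Big\{t\Big(p+1-\frac{N\omega}{1+t}\Big)\Big\}\le\exp(-\nu_0^2/2).
\tag{15}
$$

Let $\varphi$ be the standard normal density, and put $g(\nu)=\varphi(z)\exp(z\nu)/\nu$. We claim that, for all $\nu\ge0$,

$$
F(\nu):=\Phi(\nu-z)-\Phi(\nu_0-z)+g(\nu_0)\{\exp(-\nu^2/2)-\exp(-\nu_0^2/2)\}\ \ge\ 0 .
\tag{16}
$$

We have $F'(\nu)=\{g(\nu)-g(\nu_0)\}\,\nu\exp(-\nu^2/2)$. The function $g$ decreases up to $1/z$ and then increases, and $\nu_0\ge z>1.64>1/z$. So $F$ first increases, then decreases to $F(\nu_0)=0$, and then increases. It remains to check that $F(0)\ge0$.

As a function of $\nu_0\ge z$, the value $F(0)$ has derivative $g'(\nu_0)\{1-\exp(-\nu_0^2/2)\}>0$. At $\nu_0=z$, it equals

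$$
\alpha-\frac12+\frac{\exp(z^2/2)-1}{(2\pi)^{1/2}z}.
$$

The last term increases in $z$ and exceeds $0.68$ at $z=1.64$. This proves (16).

Now substitute $\nu=\tilde\tau\mathcal I^{1/2}$ in (16) and take expectations. By (15), $\mathbb E\,\Phi(\tilde\tau\mathcal I^{1/2}-z)\ge\Phi(\nu_0-z)=\beta$. Proposition 1(ii) completes the proof. ∎

For Remark 2, define $z$ and $\nu_0$ with the replaced constants. The Chernoff bound gives level $\alpha$, and conditional type II error at most $\exp\{-(\nu-z)_+^2/2\}$. The derivative of this bound with respect to $x=\exp(-\nu^2/2)$ is $(1-z/\nu)_+\exp(z\nu-z^2/2)$, which is nonnegative and nonincreasing in $x$. The bound is therefore nondecreasing and concave in $x$. By Jensen's inequality and (15), its expectation is at most $1-\beta$.

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 2, since $\mathcal I_0\to\infty$. For the lower bound, fix $\eta\in(0,1)$ and take

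$$
N=\big\lfloor(1-\eta)(\mathcal I_0+p/2)/\omega\big\rfloor .
$$

**The design.** Let $a\in(0,1/2]$ solve $a(1-a)=\omega$, so that $a\le r\le1-a$. Let $G$ be a Bernoulli variable whose mean is chosen so that the propensity score $e=a+(1-2a)G$ has mean $r$. Since $e(1-e)=\omega$, the overlap coefficient is $\phi$. The score is logistic in $G$.

Put

$$
\lambda=
\begin{cases}
0,&p\le\eta\mathcal I_0/2,\\[2pt]
\min\{1,\ (1-\eta/2)\,p/(2N\omega)\},&p>\eta\mathcal I_0/2.
\end{cases}
$$

Let $D\sim\mathsf{Ber}(\lambda)$ and $U\sim\mathsf{Unif}(0,1)$, with $G$, $D$ and $U$ independent. With $V=G+U$, take the $p$ covariates

$$
X=(G,\ D,\ DV,\ \dots,\ DV^{p-2})',
$$

where $X=G$ if $p=1$.

**Its information.** Suppose first that $\lambda>0$, so that $p\to\infty$. Order the $n$ units with $D_i=1$ by $V_i$, and count the adjacent pairs with different treatments. At most one adjacent pair has different values of $G$. Given the covariates, each other pair has different treatments with probability $2\omega$.

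The count therefore has conditional mean at most $2\omega n+1$. Its conditional variance is at most $n$, because disjoint pairs are independent. Here $n$ is binomial, with $2\omega\,\mathbb En\le(1-\eta/2)p$. By Chebyshev's inequality, the count is at most $p-2$ with probability tending to one.

On this event, place one root between the two units of each such pair. This gives a polynomial $Q$ of degree at most $p-2$ with $(2Z_i-1)Q(V_i)>0$ whenever $D_i=1$. The function $f=e+\kappa DQ(V)$ is affine in $X$. For large $\kappa$, it has zero loss in (3) on all units with $D_i=1$. Hence

$$
\mathcal I\le\sum_i(1-D_i)(Z_i-e_i)^2 .
\tag{17}
$$

If $\lambda=0$, then (17) holds directly, with $f=e$.

The right side of (17) is a sum of independent terms in $[0,1]$, so its variance is at most its mean $(1-\lambda)N\omega$. This mean is at most $(1-3\eta/4)\mathcal I_0$ if $\lambda=0$, and at most $(1-\eta)\mathcal I_0$ otherwise. Therefore $\mathcal I\le(1-\eta/2)\mathcal I_0$ with probability tending to one, uniformly in $p$.

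**The power.** By Proposition 1(iii), every conditionally valid test has power at most

$$
\Phi\big\{(1-\eta/2)^{1/2}(z_{1-\alpha}+z_\beta)-z_{1-\alpha}\big\}+o(1)
$$

at the alternative $\mu_0\equiv0$, $\mu_1\equiv\tau$. This is eventually less than $\beta$. Removing units cannot increase $\mathcal I$, so every smaller sample from the same distribution also fails. Thus $N^*>N$, and letting $\eta\to0$ completes the proof. ∎
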